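# A short proof of asymptotic normality for smooth backfitting with repeatedly measured data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short, self-contained proof of the limit theorem of Carroll, Maity, Mammen & Yu (2009) for smooth backfitting with repeated measures. As in that paper, the design has a density with smooth one- and two-dimensional marginals, the components have two continuous derivatives, the responses have a moment of order above $5/2$, the bandwidths are of order $n^{-1/5}$ and the working covariance matrix has a positive definite limit in probability. One argument gives the joint normal limit at interior points for both local constant and local linear fits. It identifies the weak limit in $L^2$ of the scaled error and substitutes it into the estimating equation, so no uniform expansion is needed. We centre the true components at their weighted sample means and correct misprints in the local constant bias. Examples show that the printed statement can otherwise fail.

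*Some key words:* Additive model; Duality; Fredholm alternative; Repeated measure; Smooth backfitting; Working covariance matrix.

## 1. INTRODUCTION

This paper concerns the distribution theory of smooth backfitting when each individual is measured several times. The main result is due to Carroll et al. (2009), and our contribution is a simpler proof.

The data are $n$ independent copies of $(Y,X)$, where $Y=(Y_1,\dots,Y_J)^T$ holds the responses of one individual and $X=(X_{dj})$ holds the values of $D$ covariates on $J$ occasions. The model is

$$
Y_j=m_0+\sum_{d=1}^D m_d(X_{dj})+\epsilon_j,\qquad E(\epsilon\mid X)=0,\qquad \operatorname{cov}(\epsilon\mid X)=\Sigma_{\rm true},\tag{1}
$$

with $\Sigma_{\rm true}$ positive definite. For $D=1$, Wang (2003) showed how a kernel estimator can make efficient use of the correlation. Carroll et al. (2009) obtained the same variance for every component of (1) by extending the smooth backfitting method of Mammen et al. (1999).

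The usual proofs establish an expansion that is uniform in the argument of each function. Mammen et al. (1999) use the theory of alternating projections, and Mammen & Park (2005) obtain expansions of higher order. Linton & Mammen (2005) and Mammen & Yu (2009) treat such estimators as solutions of perturbed integral equations. Uniform expansions also underlie the recent work of Jeon et al. (2022), Kim & Choi (2026) and Bai et al. (2026). The closest earlier simplification that we know is that of Hiabu et al. (2022), who treat the local linear estimator for $J=1$ through projections onto the component subspaces. For model (1), the published proof is a sketch. It rests on a sup-norm rate for an inverse operator, uniform over a set of covariance matrices, and on bias calculations for which the reader is referred elsewhere.

A pointwise limit theorem needs much less, for two reasons. First, the other function values enter the estimating equation at a point only through an inner product. It is therefore enough to bound the scaled error in $L^2$ and to find the limit of its inner product with a fixed function. This requires only consistency of the coefficients of the equation. Secondly, we compare the estimator with a local polynomial fit to the true function that ignores the design density. The residual of this fit is orthogonal to constants even at the boundary, so one short lemma gives every bias term for both estimators. The tools are variance bounds, dominated convergence, one integration by parts, Lyapunov's central limit theorem and the Fredholm alternative.

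Several ingredients are borrowed. The integral equation, the use of compactness and the observation that integration makes the noise negligible all come from the papers above. Design-free fits appear in the boundary terms of Mammen et al. (1999) and Jeon et al. (2022). Testing an error equation against the solution of a dual problem is the Aubin–Nitsche device of numerical analysis (Nitsche, 1968), familiar in statistics through Riesz representers (Shen, 1997). Substituting back into an equation of the second kind recalls Sloan (1976), and the integration by parts is that of Nadaraya (1965).

## 2. ESTIMATOR

### 2.1. *Notation and definitions*

Let $P_n$ denote the average over individuals and $e$ the $J$-vector of ones. The density of $X_{dj}$ is $p_j^d$, and for $(d,j)\ne(s,k)$ that of $(X_{dj},X_{sk})$ is $p_{jk}^{ds}$. In an expression involving $d$ and $s$, the sum $\sum'_{j,k}$ omits the terms with $(d,j)=(s,k)$.

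The working covariance matrix $\hat\Sigma$ is positive definite and may depend on the data in any way. Its limit is $\Sigma$, and we write $\hat\Sigma^{-1}=\hat B=(\hat b_{jk})$ and $\Sigma^{-1}=B=(b_{jk})$.

For a base kernel $K^0$, put $\mu_2=\int v^2K^0(v)\,dv$ and $R_K=\int K^0(v)^2dv$. For $x,u\in[0,1]$ let

$$
K_h(x,u)=K^0\{(x-u)/h\}\Big/\int_0^1K^0\{(t-u)/h\}\,dt ,
$$

which integrates to one in $x$. Integrals over covariate values are over $[0,1]$.

### 2.2. *Local constant and local linear estimators*

Let $\nu\in\{0,1\}$ be the degree of the fit. For $\nu=0$ set $z_d(x,u)=\iota=\Lambda=1$. For $\nu=1$ set

$$
z_d(x,u)=\{1,(u-x)/h_d\}^T,\qquad \iota=(1,0)^T,\qquad \Lambda=\operatorname{diag}(1,\mu_2).
$$

In both cases let $\kappa_d(x,u)=K_{h_d}(x,u)z_d(x,u)$. Let $\mathcal H$ be the space of tuples $f=(f_1,\dots,f_D)$ of square integrable functions $[0,1]\to\mathbb R^{\nu+1}$, with inner product $\langle f,g\rangle=\sum_d\int f_d^Tg_d$ and norm $\|\cdot\|$.

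The intercept is estimated by $\hat m_0=e^T\hat BP_nY/e^T\hat Be$. The estimator $\hat f\in\mathcal H$ minimizes

$$
S(f)=P_n\int (Y-\hat m_0e-F)^T\hat B\,(Y-\hat m_0e-F)\prod_{d,j}K_{h_d}(x_{dj},X_{dj})\,dx_{dj},
$$

where $F_j=\sum_dz_d(x_{dj},X_{dj})^Tf_d(x_{dj})$, subject to

$$
\int\hat q_d^Tf_d=0\quad(d=1,\dots,D),\qquad \hat q_d(x)=\sum_{j,k}\hat b_{jk}P_n\kappa_d(x,X_{dj}).\tag{2}
$$

The $d$th component is estimated by $\hat m_d=\iota^T\hat f_d$. For $\nu=0$ and $\nu=1$ these are the two estimators of Carroll et al. (2009).

Model (1) determines the components only up to constants. We fix the constants by the unsmoothed analogue of (2):

$$
m_d^*=m_d-\hat a_d,\qquad m_0^*=m_0+\sum_d\hat a_d,\qquad \hat a_d=\sum_{j,k}\hat b_{jk}P_nm_d(X_{dj})\big/e^T\hat Be .\tag{3}
$$

Centring at population means is treated in § 3.2.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. *Main results*

The assumptions are listed in Appendix A.2; in particular, $n^{1/5}h_d\to c_d>0$. Let $P^d(x)=\operatorname{diag}\{p_1^d(x),\dots,p_J^d(x)\}$ and define

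$$
w_d=\sum_jb_{jj}p_j^d,\qquad q_d=\sum_{j,k}b_{jk}p_j^d,\qquad \tau_{ds}={\sum_{j,k}}'b_{jk}p_{jk}^{ds},\qquad
v_d^\Sigma=\frac{R_K\operatorname{trace}(B\Sigma_{\rm true}BP^d)}{c_d\,w_d^2}.
$$

The local constant bias involves the system

$$
w_d(x)\delta_d(x)+\sum_s\int\tau_{ds}(x,t)\delta_s(t)\,dt=\gamma_d(x),\qquad\int q_d\delta_d=\eta_d\qquad(d=1,\dots,D),\tag{4}
$$

where

$$
\gamma_d(x)=\mu_2c_d^2m_d'(x)w_d'(x)+\mu_2\sum_sc_s^2\int m_s'(t)\,\partial_t\tau_{ds}(x,t)\,dt,\qquad \eta_d=\mu_2c_d^2\int m_d'q_d' .
$$

**THEOREM 1** (Local constant estimator). *Let $\nu=0$. Suppose that Assumptions 1–5 hold and that $\hat\Sigma$ converges in probability to a positive definite matrix $\Sigma$. Then the estimator exists and is unique with probability tending to one, and (4) has exactly one continuous solution. Put*

$$
\beta_d(x)=\tfrac12\mu_2h_d^2m_d''(x)+n^{-2/5}\delta_d(x).
$$

*For any $x_1,\dots,x_D\in(0,1)$, in distribution,*

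$$
n^{2/5}\{\hat m_d(x_d)-m_d^*(x_d)-\beta_d(x_d)\}_{d=1}^D\to N[0,\operatorname{diag}\{v_1^\Sigma(x_1),\dots,v_D^\Sigma(x_D)\}],\tag{5}
$$

$$
n^{1/2}(\hat m_0-m_0^*)\to N\{0,\ e^TB\Sigma_{\rm true}Be/(e^TBe)^2\}.\tag{6}
$$

*When $\Sigma=\Sigma_{\rm true}$, the variances reduce to $v_{d,\rm true}=R_K/\{c_d\operatorname{trace}(\Sigma_{\rm true}^{-1}P^d)\}$ and $(e^T\Sigma_{\rm true}^{-1}e)^{-1}$.*

**THEOREM 2** (Local linear estimator). *Let $\nu=1$. Under the conditions of Theorem 1, the estimator exists and is unique with probability tending to one, and (5) and (6) hold with $\beta_d=\frac12\mu_2h_d^2m_d''$. Each component has the same asymptotic bias and variance as when the other components are known.*

**THEOREM 3** (Optimal variance). *Under the same conditions, $v_d^\Sigma(x)\ge v_{d,\rm true}(x)$, with equality if and only if $\Sigma$ is a multiple of $\Sigma_{\rm true}$.*

### 3.2. *Centring and the form of the bias*

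Let $\lambda_d$ be the vector with elements $\int m_dp_j^d$ $(j=1,\dots,J)$. Carroll et al. (2009) identify the components by a population condition involving the working matrix. This can be read as $e^T\hat B\lambda_d=0$ or as $e^TB\lambda_d=0$.

**COROLLARY 1.** *Under the conditions of Theorem 1 or 2, (5) holds with $m_d$ in place of $m_d^*$ if either*

*(i) $e^T\hat B\lambda_d=0$ for all $d$; or*

*(ii) $e^TB\lambda_d=0$ and $e^T(\hat B-B)\lambda_d=o_p(n^{-2/5})$ for all $d$.*

The second requirement in (ii) follows from the first if $\hat\Sigma-\Sigma=o_p(n^{-2/5})$, or if $p_j^d$ does not depend on $j$.

*Remark* 1. That requirement cannot simply be dropped. Take $D=1$, $J=2$, independent covariates with densities $1\pm(x-1/2)$, and $m_1(x)=12(x-1/2)$, so that $\lambda_1=(1,-1)^T$. Let $B=I$ and $\hat B=\operatorname{diag}(1+n^{-1/5},1)$. Then $n^{1/5}\hat a_1\to1/2$ in probability, and by (5) the error $n^{2/5}\{\hat m_1(x)-m_1(x)\}$ diverges.

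*Remark* 2. The variance in (6) is the one printed by Carroll et al. (2009), and it requires the sample centring (3). If $D=J=1$, then $\hat m_0$ is the sample mean of the responses. About the population intercept, its asymptotic variance is $\Sigma_{\rm true}+\operatorname{var}\{m_1(X_{11})\}$.

*Remark* 3. Dividing the first equation in (4) by $w_d$ gives the operator form of the bias in Carroll et al. (2009), after three corrections. The operator in their (A7) needs the sign implied by their (5). The first term of their (A15) must be divided by $w_d$, and the last must contain $m_s'$ in place of $m_d'$. As a check, for $D=J=1$ our formula gives the Nadaraya–Watson bias $\mu_2h^2(m''/2+m'p'/p)$. The second equation in (4) fixes the additive constants, which the first leaves undetermined when $D>1$. Writing $h_s^2$ for $n^{-2/5}c_s^2$, as they do, changes $\beta_d$ by $o(n^{-2/5})$.

*Remark* 4. Like the theorems being reproved, our results concern fixed interior points. The proof does not supply the uniform expansions needed for confidence bands.

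## APPENDIX

### A.1. *Derivation of the estimator*

Define

$$
\begin{aligned}
\hat y_d(x)&=\sum_{j,k}\hat b_{jk}P_n\{\kappa_d(x,X_{dj})(Y_k-\hat m_0)\},\\
\hat M_d(x)&=\sum_j\hat b_{jj}P_n\{\kappa_d(x,X_{dj})z_d(x,X_{dj})^T\},\\
\hat T_{ds}(x,t)&={\sum_{j,k}}'\hat b_{jk}P_n\{\kappa_d(x,X_{dj})\kappa_s(t,X_{sk})^T\}+1_{d=s}\,\hat q_d(x)\hat q_d(t)^T .
\end{aligned}
$$

Let $\hat A=\hat M+\hat T$ be the self-adjoint operator on $\mathcal H$ given by

$$
(\hat Af)_d(x)=\hat M_d(x)f_d(x)+\sum_s\int\hat T_{ds}(x,t)f_s(t)\,dt .
$$

Each kernel integrates to one, so multiplying out the quadratic form gives

$$
S(f)+\sum_d\Big(\int\hat q_d^Tf_d\Big)^2=S(0)-2\langle\hat y,f\rangle+\langle\hat Af,f\rangle .\tag{A1}
$$

The left side is nonnegative, and hence so is $\hat A$. If $\hat A$ is invertible, (A1) has the unique minimizer $\hat A^{-1}\hat y$.

This minimizer is the estimator. Indeed, since $\int\hat q_d^T\iota=e^T\hat Be>0$, any $f$ can be written as $f_d=f_d^0+a_d\iota$ with $f^0$ satisfying (2). Then

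$$
S(f)=S(f^0)+\Big(\sum_da_d\Big)^2e^T\hat Be,
$$

the cross term vanishing by (2) and the definition of $\hat m_0$. Passing from $f$ to $f^0$ thus removes the penalty in (A1) without increasing $S$. It follows that $\hat A^{-1}\hat y$ satisfies (2), minimizes $S$, and is the only element of $\mathcal H$ that does both. As usual, we take the version of $\hat f$ for which $\hat A\hat f=\hat y$ holds at every $x$.

### A.2. *Assumptions*

*Assumption* 1. The vector $X$ has a density on $[0,1]^{DJ}$. Each $p_j^d$ is positive and continuously differentiable on $[0,1]$, and each $p_{jk}^{ds}$ is continuously differentiable on $[0,1]^2$.

*Assumption* 2. For some $r_0>5/2$, $E|Y_j|^{r_0}<\infty$ for all $j$.

*Assumption* 3. Each $m_d$ has two continuous derivatives on $[0,1]$.

*Assumption* 4. The kernel $K^0$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$.

*Assumption* 5. For each $d$, $n^{1/5}h_d\to c_d\in(0,\infty)$.

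These are the conditions of Carroll et al. (2009), who state the existence of the joint density with their model. We do not need their lower bound on the two-dimensional densities.

Below, $n$ is large and $C$ denotes constants that depend neither on $n$ nor on the arguments of the functions.

### A.3. *The error equation*

For any $x\in[0,1]$, one of $[x-h_d,x]$ and $[x,x+h_d]$ lies in $[0,1]$. The denominator of $K_{h_d}$ is therefore between $h_d/2$ and $h_d$, and

$$
|\kappa_d|\le Ch_d^{-1}1_{|u-x|\le h_d},\qquad \Lambda_d(x):=\int\kappa_d(x,u)z_d(x,u)^Tdu\ \ge\ C^{-1}I .\tag{A2}
$$

For the second bound, integrate only over that half-window, and use the fact that $K^0$ has mass $1/2$ on each side and no atoms. For fixed $x\in(0,1)$ and large $n$, we have $K_{h_d}(x,u)=h_d^{-1}K^0\{(x-u)/h_d\}$ for all $u$, and so $\Lambda_d(x)=\Lambda$.

Define the design-free fit to $m_d$, its residual and the averaged residual by

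$$
\theta_d(x)=\Lambda_d(x)^{-1}\int\kappa_d(x,u)m_d(u)\,du,\qquad r_d(x,u)=m_d(u)-z_d(x,u)^T\theta_d(x),
$$

$$
\rho_d(u)=\int K_{h_d}(x,u)r_d(x,u)\,dx .
$$

By construction, $\int\kappa_d(x,u)r_d(x,u)\,du=0$ for every $x\in[0,1]$. The residual at $x$ is unchanged if we subtract from $m_d$ its Taylor polynomial of degree $\nu$ at $x$. Hence (A2) gives

$$
|r_d(x,u)|\le Ch_d^{\nu+1}\quad(|u-x|\le h_d),\qquad|\rho_d|\le Ch_d^{\nu+1}.\tag{A3}
$$

At a fixed interior point,

$$
\iota^T\theta_d(x)=\int K^0(v)m_d(x+h_dv)\,dv=m_d(x)+\tfrac12\mu_2h_d^2m_d''(x)+o(h_d^2).\tag{A4}
$$

Put $\theta_d^*=\theta_d-\hat a_d\iota$ and $U=n^{2/5}(\hat f-\theta^*)$. By (1) and (3),

$$
\hat m_0-m_0^*=\bar\epsilon:=e^T\hat BP_n\epsilon/e^T\hat Be,\qquad Y_k-\hat m_0=\sum_sm_s^*(X_{sk})+\epsilon_k-\bar\epsilon .
$$

The first identity, with the central limit theorem and Slutsky's lemma, already proves (6). Insert the second into $\hat y$, subtract $\hat A\theta^*$ term by term, and use

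$$
m_d^*(u)-z_d(x,u)^T\theta_d^*(x)=r_d(x,u),\qquad m_s^*(u)-\int\kappa_s(t,u)^T\theta_s^*(t)\,dt=\rho_s(u).
$$

This gives the exact equation

$$
\hat AU=N+\hat\Gamma,\tag{A5}
$$

where

$$
\begin{aligned}
N_d(x)&=\sum_{j,k}\hat b_{jk}N_{djk}(x),\qquad N_{djk}(x)=n^{2/5}P_n\{\kappa_d(x,X_{dj})\epsilon_k\},\\
\hat\Gamma_d(x)&=n^{2/5}\sum_j\hat b_{jj}P_n\{\kappa_d(x,X_{dj})r_d(x,X_{dj})\}\\
&\quad+n^{2/5}\sum_s{\sum_{j,k}}'\hat b_{jk}P_n\{\kappa_d(x,X_{dj})\rho_s(X_{sk})\}+(\hat\eta_d-n^{2/5}\bar\epsilon)\hat q_d(x),\\
\hat\eta_d&=-n^{2/5}\int\hat q_d^T\theta_d^*=n^{2/5}\sum_{j,k}\hat b_{jk}P_n\rho_d(X_{dj}).
\end{aligned}
$$

The last equality uses $\sum_{j,k}\hat b_{jk}P_nm_d^*(X_{dj})=0$. By (2), we also have $\hat\eta_d=\int\hat q_d^TU_d$.

### A.4. *Limits of the coefficients*

The following lemma contains the whole bias calculation.

**LEMMA A1.** *For continuously differentiable $g_n$, let*

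$$
I_n(x)=n^{2/5}\int\kappa_d(x,u)r_d(x,u)g_n(u)\,du,\qquad J_n=n^{2/5}\int\rho_dg_n .
$$

*Then $|I_n(x)|$ and $|J_n|$ are at most $Ch_d^\nu\sup|g_n'|$, for all $x\in[0,1]$. If $g_n'\to g'$ uniformly, then for $x\in(0,1)$,*

$$
I_n(x)\to(1-\nu)\mu_2c_d^2m_d'(x)g'(x)\iota,\qquad J_n\to(1-\nu)\mu_2c_d^2\int m_d'g' .
$$

*Proof.* Since $\int\kappa_dr_d\,du=0$, we may replace $g_n(u)$ by $g_n(u)-g_n(x)$ in $I_n(x)$. The bound now follows from (A2) and (A3), and it gives the limit when $\nu=1$.

When $\nu=0$ and $x$ is interior, substitute $u=x+h_dv$. Uniformly in $|v|\le1$, we have $r_d(x,u)/h_d\to m_d'(x)v$ by (A4), and $\{g_n(u)-g_n(x)\}/h_d\to g'(x)v$. This gives the limit of $I_n(x)$.

Finally, $J_n=\int\iota^TI_n$ by Fubini's theorem, so the claims about $J_n$ follow by dominated convergence. □

Write $\hat g\rightsquigarrow g$ if $\hat g\to g$ in probability, both in $L^2[0,1]$ and at each $x\in(0,1)$. For a function of $(x,t)$, this is to mean convergence in $L^2([0,1]^2)$, together with convergence of $\hat g(x,\cdot)$ in $L^2[0,1]$ for each $x\in(0,1)$.

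**LEMMA A2.** *We have $\hat q_d\rightsquigarrow q_d\iota$, $\hat\eta_d=(1-\nu)\eta_d+o_p(1)$ and*

$$
\begin{aligned}
\hat M_d&\rightsquigarrow M_d=w_d\Lambda,\\
\hat T_{ds}&\rightsquigarrow T_{ds}=\{\tau_{ds}(x,t)+1_{d=s}\,q_d(x)q_d(t)\}\iota\iota^T,\\
\hat\Gamma_d&\rightsquigarrow\Gamma_d=(1-\nu)(\gamma_d+\eta_dq_d)\iota .
\end{aligned}
$$

*Proof.* Apart from $\hat B\to B$ and $n^{2/5}\bar\epsilon=o_p(1)$, these quantities are built from averages of five types of summand, listed below. The summand of $\hat q_d$ is the first column of the first type.

| Summand | Limit of its mean at interior points |
|---|---|
| $\kappa_d(x,X_{dj})z_d(x,X_{dj})^T$ | $p_j^d(x)\Lambda$ |
| $\kappa_d(x,X_{dj})\kappa_s(t,X_{sk})^T$ | $p_{jk}^{ds}(x,t)\,\iota\iota^T$ |
| $n^{2/5}\kappa_d(x,X_{dj})r_d(x,X_{dj})$ | $(1-\nu)\mu_2c_d^2\,m_d'(x)(p_j^d)'(x)\,\iota$ |
| $n^{2/5}\rho_d(X_{dj})$ | $(1-\nu)\mu_2c_d^2\int m_d'(p_j^d)'$ |
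| $n^{2/5}\kappa_d(x,X_{dj})\rho_s(X_{sk})$ | $(1-\nu)\mu_2c_s^2\int m_s'(t)\,\partial_tp_{jk}^{ds}(x,t)\,dt\ \iota$ |

Each mean is bounded uniformly in $n$, $x$ and $t$, and has the stated limit. In the first two rows this follows from (A2) and continuity of the densities. In the next two it is Lemma A1 with $g_n=p_j^d$. In the last it is Lemma A1 for the $s$th component, applied to each coordinate of

$$
g_n(t)=\int\kappa_d(x,u)p_{jk}^{ds}(u,t)\,du .
$$

Here $g_n'$ is bounded uniformly in $x$, and for interior $x$ it converges uniformly to $\partial_tp_{jk}^{ds}(x,\cdot)\iota$.

By (A2) and (A3), every summand is bounded by $Cn^{2/5}$, so every average has variance at most $Cn^{-1/5}$. The mean squared distance of each average from its limit is therefore uniformly bounded, and tends to zero at interior points. Dominated convergence gives the $L^2$ statements. Combining the finitely many terms with their coefficients completes the proof. □

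### A.5. *The existence of the estimator*

Let $A=M+T$ be the self-adjoint operator formed from the limits in Lemma A2. We use the Fredholm alternative in the following form: if $G$ is an integral operator on $\mathcal H$ with square integrable kernel and $I+G$ is injective, then $I+G$ has a bounded inverse (Kress, 2014, Ch. 3).

**LEMMA A3.** *The operator $A$ has a bounded inverse. With probability tending to one, $\hat A$ and all the matrices $\hat M_d(x)$ are invertible, and $\|\hat A^{-1}\|=O_p(1)$.*

*Proof.* Since $w_d$ is bounded away from zero, we can write $A=M(I+M^{-1}T)$, and for the first claim it suffices to show that $A$ is injective. Let $Af=0$. Then $f=-M^{-1}Tf$, so $f_d=g_d\iota$ with $g_d$ continuously differentiable. With $V_j=\sum_dg_d(X_{dj})$,

$$
0=\langle Af,f\rangle=E(V^TBV)+\sum_d\Big(\int q_dg_d\Big)^2 .
$$

Thus $\sum_sg_s(X_{s1})=0$ almost surely, and $\int q_dg_d=0$ for all $d$.

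The set $\{x\in[0,1]^D:\sum_sg_s(x_s)=0,\ g_d'(x_d)\ne0\}$ meets each line parallel to the $d$th axis in isolated points only, so it has Lebesgue measure zero. Because $X$ has a density, $g_d'(X_{d1})=0$ almost surely. As $p_1^d>0$ and $g_d'$ is continuous, $g_d$ is constant. The constant is zero because $\int q_d=e^TBe>0$.

Next we bound $\hat M_d$ from below. By Assumption 4 and the bounds on the denominator of $K_{h_d}$, the entries of $u\mapsto\kappa_d(x,u)z_d(x,u)^T$ have Lipschitz constants at most $Ch_d^{-2}$. Let $\Phi_n$ and $\Phi$ be the empirical and true distribution functions of $X_{d1}$, so that $E|\Phi_n(u)-\Phi(u)|\le n^{-1/2}$. Integration by parts gives

$$
\sup_x\big|(P_n-E)\{\kappa_d(x,X_{d1})z_d(x,X_{d1})^T\}\big|\le Ch_d^{-2}\int|\Phi_n-\Phi|=O_p(n^{-1/10}).
$$

The expectation here is at least $(\min p_1^d)\Lambda_d(x)$, and the terms of $\hat M_d$ with $j>1$ are nonnegative definite. By (A2), $\sup_x|\hat M_d(x)^{-1}|=O_p(1)$.

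Finally,

$$
\hat M^{-1}\hat T-M^{-1}T=\hat M^{-1}\{\hat T-T+(M-\hat M)M^{-1}T\}.
$$

The kernel of $M^{-1}T$ is bounded, so by Lemma A2 the kernel of the right side tends to zero in $L^2$, in probability. Hence $I+\hat M^{-1}\hat T$ converges in operator norm to the invertible operator $I+M^{-1}T$. The remaining claims follow from $\hat A=\hat M(I+\hat M^{-1}\hat T)$. □

### A.6. *Proof of Theorems 1 and 2*

Existence and uniqueness follow from Appendix A.1 and Lemma A3, and (6) was proved in Appendix A.3. It remains to solve (4) and prove (5).

*Step* 1: *the noise.* Let $\sigma_{kl}$ be the elements of $\Sigma_{\rm true}$. For every $x\in[0,1]$,

$$
E|N_{djk}(x)|^2=n^{-1/5}\sigma_{kk}E|\kappa_d(x,X_{dj})|^2\le C .
$$

Therefore $N_d(x)=O_p(1)$ and $\|N\|=O_p(1)$. By (A5) and Lemmas A2 and A3, $\|U\|=O_p(1)$.

If $\psi\in\mathcal H$ is bounded, then so is $u\mapsto\int\psi_d(x)^T\kappa_d(x,u)\,dx$, uniformly in $n$. Thus $\int\psi_d^TN_{djk}$ has mean zero and variance $O(n^{-1/5})$, and $\langle\psi,N\rangle=o_p(1)$.

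*Step* 2: *the weak limit.* Let $U^\infty=A^{-1}\Gamma$. We take its continuous version $M^{-1}(\Gamma-TU^\infty)$.

Fix a bounded $\phi\in\mathcal H$ and put $\psi=A^{-1}\phi$. Then $\psi=M^{-1}(\phi-T\psi)$ is bounded, so Lemma A2 gives $\|\hat A\psi-\phi\|=o_p(1)$. By Step 1, (A5) and self-adjointness,

$$
\langle\phi,U\rangle=\langle\hat A\psi,U\rangle+o_p(1)=\langle\psi,N+\hat\Gamma\rangle+o_p(1)=\langle\psi,\Gamma\rangle+o_p(1)=\langle\phi,U^\infty\rangle+o_p(1).\tag{A6}
$$

Since $\|U\|=O_p(1)$, we may replace $\phi$ on the left by any random $\hat\phi$ with $\|\hat\phi-\phi\|=o_p(1)$.

For $\nu=1$ we have $\Gamma=0$, so $U^\infty=0$. For $\nu=0$, apply (A6) to $\hat\eta_d=\int\hat q_dU_d$ to obtain $\int q_dU_d^\infty=\eta_d$. The equation $AU^\infty=\Gamma$ then reduces to the first equation in (4). Conversely, every solution of (4) satisfies $A\delta=\Gamma$. Hence (4) has the unique solution $\delta=U^\infty$.

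*Step* 3: *substitution.* Fix $x\in(0,1)$. By Lemma A2, we can apply (A6) to each row of $\{\hat T_{ds}(x,\cdot)\}_{s=1}^D$. Equation (A5) at $x$ becomes

$$
\begin{aligned}
\hat M_d(x)U_d(x)&=N_d(x)+\Gamma_d(x)-(TU^\infty)_d(x)+o_p(1)\\
&=N_d(x)+M_d(x)U_d^\infty(x)+o_p(1).
\end{aligned}
$$

Now $\hat M_d(x)\to w_d(x)\Lambda$ in probability and $\iota^T\Lambda^{-1}=\iota^T$. Taking first coordinates and using (A4), we obtain for both estimators

$$
n^{2/5}\{\hat m_d(x)-m_d^*(x)-\beta_d(x)\}=w_d(x)^{-1}\sum_{j,k}b_{jk}\,\iota^TN_{djk}(x)+o_p(1).\tag{A7}
$$

*Step* 4: *normality.* The vector of all $\iota^TN_{djk}(x_d)$ is a sum of $n$ independent centred terms, the $i$th bounded in norm by $Cn^{-2/5}$ times the norm of the $i$th error vector. Their absolute moments of order $r_0$ sum to $O(n^{1-2r_0/5})=o(1)$, which is Lyapunov's condition.

The covariance of the entries indexed by $(d,j,k)$ and $(s,j',l)$ is

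$$
n^{-1/5}\sigma_{kl}\,E\{K_{h_d}(x_d,X_{dj})K_{h_s}(x_s,X_{sj'})\}.
$$

If $(d,j)\ne(s,j')$, this is $O(n^{-1/5})$ because the two-dimensional densities are bounded. Otherwise it tends to $\sigma_{kl}R_Kp_j^d(x_d)/c_d$. The right sides of (A7) at $x_1,\dots,x_D$ are therefore asymptotically independent and normal, with mean zero and variances

$$
\frac{R_K}{c_dw_d(x_d)^2}\sum_jp_j^d(x_d)(B\Sigma_{\rm true}B)_{jj}=v_d^\Sigma(x_d).
$$

This proves (5). The last assertion of Theorem 2 follows by applying the case $D=1$ to the responses $Y_j-\sum_{s\ne d}m_s(X_{sj})$. □

### A.7. *Proofs of Theorem 3 and Corollary 1*

Apply the Cauchy–Schwarz inequality for the trace inner product to $\Sigma_{\rm true}^{1/2}B(P^d)^{1/2}$ and $\Sigma_{\rm true}^{-1/2}(P^d)^{1/2}$. This gives

$$
w_d^2=\{\operatorname{trace}(BP^d)\}^2\le\operatorname{trace}(B\Sigma_{\rm true}BP^d)\operatorname{trace}(\Sigma_{\rm true}^{-1}P^d).
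$$

Since $P^d$ is invertible, equality holds exactly when $B$ is a multiple of $\Sigma_{\rm true}^{-1}$. This proves Theorem 3.

For Corollary 1, note that $P_nm_d(X_{dj})-\int m_dp_j^d=O_p(n^{-1/2})$, and that this difference does not depend on how $m_d$ is centred. Hence

$$
m_d-m_d^*=\hat a_d=e^T\hat B\lambda_d/e^T\hat Be+O_p(n^{-1/2}),
$$

which is $o_p(n^{-2/5})$ under either (i) or (ii). □
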